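\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\hK}{\hat{\mathbf{K}}}
\newcommand{\hL}{\hat{\mathbf{L}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathbb{P}}
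\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gCov}{\mathrm{gCov}}
\newcommand{\gVar}{\mathrm{gVar}}
\newcommand{\gCor}{\mathrm{gCor}}
\newcommand{\defn}{\stackrel{\mbox{{\tiny def}}}{=}}

\title{\bf A Short Proof of Consistency for the\\ Latent Position Random Graph Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Wen, Wang and Zhu that the sample graph covariance of two latent position random graphs converges in probability to its population value. The proof pairs the spectral norm of the error in one estimated kernel matrix with the trace of the other. It needs no feature maps, integral operators or eigenvector perturbation theory. For $n$ nodes and embedding dimension $d$, it bounds the expected error by an absolute constant times $1/d+d/n$. This gives the original theorem over its whole range of $d$, without its assumptions on eigenvalues, density and universality, and it gives the rate $n^{-1/2}$ when $d$ is of order $n^{1/2}$.
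\end{abstract}

\section{Introduction}\label{sec:intro}

When two networks are recorded on the same nodes, one often wants to know whether the node characteristics behind the first are related to those behind the second. If the characteristics were observed, distance covariance \citep{szekely2007} or the Hilbert--Schmidt independence criterion \citep[HSIC;][]{gretton2005} would answer the question. In a latent position model \citep{hoff2002} they are hidden, and each kernel value is seen only through one Bernoulli edge.

Several methods address dependence in networks. \citet{lee2019} apply distance-based correlations to a graph embedding, and \citet{song2023} test for correlation between corresponding edges. \citet{wen2023} define the graph covariance as the HSIC of the latent positions under the two kernels that generate the graphs, and they estimate it from $d$-dimensional adjacency spectral embeddings. Their main result, Theorem~1, states that the estimator is consistent when the kernel eigenvalues are simple and decay polynomially or exponentially, for $d$ between a decay-dependent lower limit and $cn/\log n$. \citet{wen2026} study a spectral estimator of the same type for two or more graphs. They optimize the embedding dimension under these two kinds of decay and reach the rate $n^{-1/3}$ up to logarithmic factors.

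The proof of \citet{wen2023} goes through the Mercer feature maps. It introduces a truncated population covariance and controls the truncation with a kernel PCA bound \citep{sterge2020} and with effective dimension estimates \citep{sriperumbudur2022}, separately for each kind of decay. It then recovers the truncated feature maps from the graphs with the embedding theorem of \citet{tang2013} and an operator inequality of \citet{kato1973}. This last step brings in the inverse square of the $d$th eigengap.

The statistic, however, depends on the embeddings only through the estimated kernel matrices, and such matrices can be estimated without an eigengap. Gap-free bounds for spectral truncation appear in \citet{achlioptas2007}; see also \citet{du2017} and, for graphons, \citet{xu2018} and \citet{klopp2025}. The closest idea to ours is due to \citet[Theorem~2.8]{chatterjee2015}: a positive semidefinite matrix with bounded entries has nuclear norm $\mathcal{O}(n)$, and this alone makes it estimable. His estimator cuts the spectrum at the noise level and keeps the signs of the eigenvalues. Here the rank varies over a wide range and the signs are discarded, so we borrow the idea but do not use his theorem. We combine it with the duality of the spectral and trace norms, a standard tool in matrix estimation \citep[e.g.,][]{koltchinskii2011}. Our contributions are the following.
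\begin{itemize}
\item We prove Theorem~1 of \citet{wen2023} in four short steps with no case distinction. Beyond the spectral theorem for symmetric matrices, the only facts quoted are Hoeffding's inequality and the standard net of the unit sphere.
\item We show that $d\to\infty$ and $d/n\to0$ suffice for all positive definite kernels with values in $[0,1]$. The convergence is uniform in $d$, so $d$ may be chosen from the data.
\item We obtain the rate $n^{-1/2}$ with $d=\lceil n^{1/2}\rceil$, a choice that does not depend on the kernels.
\end{itemize}

Section~\ref{sec:model} describes the model. Section~\ref{sec:sample} recalls the estimator and states the results. Section~\ref{sec:ext} treats sparse graphs, and Section~\ref{sec:disc} discusses the scope of the argument. The Supplementary Material at the end lists the quoted facts and gives all proofs.

\section{Dependence in Latent Position Random Graphs}\label{sec:model}

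Throughout, $n\ge4$ and $C$ is an absolute constant whose value may change between occurrences. For matrices, $\|\bM\|$ is the spectral norm and $\langle\bM,\bN\rangle\defn\sum_{i,j}M_{ij}N_{ij}$.

Let $(\x_1,\y_1),\dots,(\x_n,\y_n)$ be independent copies of $(\x,\y)$, and write $\bX\defn(\x_1,\dots,\x_n)^\top$ and $\bY\defn(\y_1,\dots,\y_n)^\top$. The graphs $G_1$ and $G_2$ on $\{1,\dots,n\}$ have symmetric adjacency matrices $\bA_1$ and $\bA_2$ with zero diagonals. Given $\bX$, the entries of $\bA_1$ above the diagonal are independent Bernoulli variables with means $K(\x_i,\x_j)$. Given $\bY$, the same holds for $\bA_2$ with means $L(\y_i,\y_j)$. The edges of $G_1$ may depend on those of $G_2$ in any way.

\begin{assumption}\label{assum}
The kernels $K$ and $L$ are measurable and symmetric, take values in $[0,1]$, and are positive definite, meaning that all their Gram matrices are positive semidefinite.
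\end{assumption}

This is part of the standing setup of \citet[Section~3.1]{wen2023}. It implies that
\begin{equation}\label{eq:gram}
\bP\defn\big(K(\x_i,\x_j)\big)_{n\times n}\quad\text{and}\quad\bQ\defn\big(L(\y_i,\y_j)\big)_{n\times n},
\end{equation}
with their diagonals retained, are positive semidefinite and have trace at most $n$.

\begin{definition}[Population Graph Covariance; \citealp{wen2023}]
With $(\x',\y')$ and $(\x'',\y'')$ independent copies of $(\x,\y)$,
\begin{align}\label{eq:pop}
\gCov(G_1,G_2)&\defn\E\{K(\x,\x')L(\y,\y')\}+\E\{K(\x,\x')\}\,\E\{L(\y,\y')\}\nonumber\\
&\quad-2\,\E\{K(\x,\x')L(\y,\y'')\}.
\end{align}
The graph variances are $\gVar(G_l)\defn\gCov(G_l,G_l)$. When both are positive, the graph correlation is $\gCor(G_1,G_2)\defn\gCov(G_1,G_2)/\{\gVar(G_1)\gVar(G_2)\}^{1/2}$.
\end{definition}

\section{Sample Graph Covariance}\label{sec:sample}

\subsection{Definition}

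We recall the estimator of \citet{wen2023}. Write
\[
|\bA_1|\defn(\bA_1^\top\bA_1)^{1/2}=\sum_{k=1}^n s_k\bu_k\bu_k^\top,\qquad s_1\ge\dots\ge s_n\ge0,
\]
where $\bu_1,\dots,\bu_n$ are orthonormal and ties are broken arbitrarily. For $1\le d\le n$, the adjacency spectral embedding is the matrix with columns $s_k^{1/2}\bu_k$, $k\le d$. The inner products of its rows form the estimated kernel matrix
\begin{equation}\label{eq:trunc}
\hK\defn\sum_{k=1}^d s_k\bu_k\bu_k^\top.
\end{equation}
The matrix $\hL$ is built from $\bA_2$ in the same way.

The $U$-centered version \citep{szekely2014} of a symmetric matrix $\bM$ is the matrix $\widetilde{\bM}$ with zero diagonal and
\begin{equation}\label{eq:ucenter}
\widetilde M_{ij}\defn M_{ij}-\frac{1}{n-2}\sum_{k=1}^n(M_{ik}+M_{kj})+\frac{1}{(n-1)(n-2)}\sum_{k,l=1}^nM_{kl},\qquad i\ne j.
\end{equation}
The sample graph covariance is
\begin{equation}\label{eq:sample}
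\gCov_n(G_1,G_2)\defn b_n(\hK,\hL),\qquad\text{where}\quad b_n(\bM,\bN)\defn\frac{\langle\widetilde{\bM},\widetilde{\bN}\rangle}{n(n-3)}.
\end{equation}
Note that $b_n$ is a symmetric bilinear form. The sample variances $\gVar_n$ and the sample correlation $\gCor_n$ are formed from $\gCov_n$ as in the population case.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{assum} holds. For all $n\ge4$ and all integers $1\le d_0\le d_1\le n$,
\begin{equation}\label{eq:main}
\E\Big\{\max_{d_0\le d\le d_1}\big|\gCov_n(G_1,G_2)-\gCov(G_1,G_2)\big|\Big\}\le C\Big(\frac1{d_0}+\frac{d_1}{n}\Big),
\end{equation}
where $C$ is an absolute constant. In particular, $\gCov_n(G_1,G_2)$ converges in probability to $\gCov(G_1,G_2)$ whenever $d\to\infty$ and $d/n\to0$, and its expected error is $\mathcal{O}(n^{-1/2})$ when $d=\lceil n^{1/2}\rceil$.
\end{theorem}

Theorem~1 of \citet{wen2023} is contained in the following special case.

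\begin{corollary}\label{cor}
Suppose Assumption~\ref{assum} holds, and fix any $c,\theta>0$. Then $\gCov_n(G_1,G_2)$ converges in probability to $\gCov(G_1,G_2)$, uniformly over each of the ranges
\begin{itemize}
\item $\max\{n^{1/\alpha_K^2},\,n^{1/\alpha_L^2}\}\le d\le cn/\log n$, for any $\alpha_K,\alpha_L>1$;
\item $\max\{(\theta\log n)/\tau_K,\,(\theta\log n)/\tau_L\}\le d\le cn/\log n$, for any $\tau_K,\tau_L>0$.
\end{itemize}
\end{corollary}

\begin{remark}
In the original statement, $\alpha_K,\alpha_L$ and $\tau_K,\tau_L$ are the polynomial and exponential decay rates of the eigenvalues of the kernel integral operators, and the conclusion is asserted for some $c$ and $\theta$. That statement also assumes universal kernels, simple eigenvalues and a lower bound on the maximal expected degree. Corollary~\ref{cor} needs none of these conditions.

Step~3 of the original proof bounds the entrywise error of $\hK$ by a multiple of $\delta_d^{-2}(d\log n/n)^{1/2}$, where $\delta_d$ is the $d$th eigengap of the integral operator. Since $\delta_d\to0$, that bound does not tend to zero when $d$ is of order $n/\log n$. Corollary~\ref{cor} confirms that the theorem holds in this part of its range too.
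\end{remark}

\begin{remark}
The model allows $G_2=G_1$, so Theorem~\ref{thm:main} also covers the sample graph variances. If both population variances are positive, $d\to\infty$ and $d/n\to0$, it follows that $\gCor_n(G_1,G_2)$ converges in probability to $\gCor(G_1,G_2)$.
\end{remark}

\section{Extension to Sparse Random Graphs}\label{sec:ext}

Suppose now that all edge probabilities are multiplied by $\rho_n\in(0,1]$, while $\gCov$ and $\gCov_n$ are still given by \eqref{eq:pop} and \eqref{eq:sample}. The first two steps of our proof are deterministic, so they apply after rescaling. Let
\[
w_n\defn\max\big\{\|\bA_1-\E(\bA_1\mid\bX)\|,\ \|\bA_2-\E(\bA_2\mid\bY)\|\big\}.
\]

\begin{theorem}\label{thm:sparse}
Suppose Assumption~\ref{assum} holds. In the sparse model there is a random variable $R_n\ge0$ with $\E(R_n)\le Cn^{-1/2}$ such that, for all $1\le d\le n$,
\begin{equation}\label{eq:sparse}
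\big|\rho_n^{-2}\gCov_n(G_1,G_2)-\gCov(G_1,G_2)\big|\le C\Big\{\frac1d+\frac{d\,w_n^2}{(n\rho_n)^2}\Big\}+R_n.
\end{equation}
If $n\rho_n\ge c_0\log n$ for a fixed $c_0>0$, the right side is $\mathcal{O}_p\{1/d+d/(n\rho_n)\}$.
\end{theorem}

The factor $\rho_n^{-2}$ cancels in $\gCor_n$, so the correlation can be estimated without knowing $\rho_n$.

\section{Discussion}\label{sec:disc}

The proof uses one trace bound twice. A small trace forces the discarded eigenvalues to be small, which replaces the assumptions on eigenvalue decay. It also turns a spectral norm error in one matrix into an error bound for the covariance, which replaces the recovery of feature maps. Both uses rely on positive definiteness, and the second relies on the statistic being bilinear. We make no claim about indefinite kernels, or about the statistic of \citet{wen2026} for three or more graphs.

\appendix

\bigskip
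\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

Section~\ref{sec:external} states the quoted facts and Section~\ref{sec:internal} gives the proofs. Theorem~\ref{thm:main} and Corollary~\ref{cor} use only Lemmas~\ref{lem:hoeffding} and~\ref{lem:net}.

\section{External Results}\label{sec:external}

\begin{lemma}[Theorem 2 in \citealp{hoeffding1963}]\label{lem:hoeffding}
Let $Z_1,\dots,Z_m$ be independent with mean zero, and let $Z_k$ take values in an interval of length $c_k$. If $v>0$ and $\sum_kc_k^2\le v$, then $\pr(|\sum_kZ_k|\ge t)\le2\exp(-2t^2/v)$ for all $t>0$.
\end{lemma}

\begin{lemma}[Lemmas 5.2 and 5.4 in \citealp{vershynin2012}, for a $1/4$-net]\label{lem:net}
There is a set $\mathcal N$ of at most $9^n$ unit vectors in $\mathbb R^n$ such that $\|\bW\|\le2\max_{\bv\in\mathcal N}|\bv^\top\bW\bv|$ for every symmetric $n\times n$ matrix $\bW$.
\end{lemma}

\begin{lemma}[Theorem 5.2 in \citealp{lei2015}]\label{lem:sparse}
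Let $\bA$ be the adjacency matrix of a graph on $n$ nodes whose edges are independent and have probabilities at most $\rho$. If $n\rho\ge c_0\log n$ with $c_0>0$, then $\|\bA-\E(\bA)\|\le c_1(n\rho)^{1/2}$ with probability at least $1-1/n$, where $c_1$ depends only on $c_0$.
\end{lemma}

\section{Internal Results}\label{sec:internal}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $\bP$ and $\bQ$ as in \eqref{eq:gram}, put
\[
\eta\defn\max\{\|\bA_1-\bP\|,\ \|\bA_2-\bQ\|\},\qquad\varepsilon\defn n/d+6\eta.
\]

\textbf{Step 1. Spectral truncation.} We show that
\begin{equation}\label{eq:step1}
\tr\hK\le d\varepsilon\qquad\text{and}\qquad\|\hK-\bP\|\le\varepsilon.
\end{equation}
Since $\bP$ is positive semidefinite, every eigenvalue of $\bA_1$ is at least $-\eta$. Taking absolute values therefore moves each eigenvalue by at most $2\eta$, so $\big\||\bA_1|-\bA_1\big\|\le2\eta$ and
\begin{equation}\label{eq:abs}
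\big\||\bA_1|-\bP\big\|\le3\eta.
\end{equation}
Hence
\[
\tr\hK=\sum_{k=1}^d\bu_k^\top|\bA_1|\bu_k\stackrel{(a)}{\le}\sum_{k=1}^d\bu_k^\top\bP\bu_k+3d\eta\stackrel{(b)}{\le}n+3d\eta\le d\varepsilon,
\]
where (a) uses \eqref{eq:abs}, and (b) holds because the $n$ numbers $\bu_k^\top\bP\bu_k$ are nonnegative and sum to $\tr\bP\le n$. Each discarded eigenvalue of $|\bA_1|$ is at most the average of the $d$ retained ones, so
\[
\big\|\hK-|\bA_1|\big\|\le(\tr\hK)/d\le n/d+3\eta.
\]
Adding \eqref{eq:abs} completes \eqref{eq:step1}. The same bounds hold with $\hL$ and $\bQ$ in place of $\hK$ and $\bP$.

\medskip
\textbf{Step 2. Pairing the spectral norm with the trace.} Let $\bJ$ be the $n\times n$ matrix of ones. Formula \eqref{eq:ucenter} says that $\widetilde{\bM}=\mathcal D\mathcal T\bM$, where $\mathcal D$ sets the diagonal to zero and
\[
\mathcal T\bM\defn\bM-\frac{\bM\bJ+\bJ\bM}{n-2}+\frac{\bJ\bM\bJ}{(n-1)(n-2)}.
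\]
Both maps are self-adjoint for $\langle\cdot,\cdot\rangle$, and $\mathcal D^2=\mathcal D$. We have $\|\mathcal D\bM\|\le2\|\bM\|$ because $|M_{ii}|\le\|\bM\|$, and $\|\mathcal T\bM\|\le8\|\bM\|$ because $\|\bJ\|=n\ge4$.

If $\bN$ is positive semidefinite, its spectral decomposition gives $|\langle\bB,\bN\rangle|\le\|\bB\|\tr\bN$ for every $\bB$. For such $\bN$ and any symmetric $\bM$, therefore,
\[
|b_n(\bM,\bN)|=\frac{|\langle\mathcal T\mathcal D\mathcal T\bM,\bN\rangle|}{n(n-3)}\le\frac{C\|\bM\|\tr\bN}{n^2}.
\]
By bilinearity and symmetry, $b_n(\hK,\hL)-b_n(\bP,\bQ)=b_n(\hK-\bP,\hL)+b_n(\hL-\bQ,\bP)$. In each term on the right, the first argument has norm at most $\varepsilon$ and the second is positive semidefinite with trace at most $d\varepsilon$, by Step~1 and $\tr\bP\le n\le d\varepsilon$. Thus, for every $d$,
\begin{equation}\label{eq:det}
\big|b_n(\hK,\hL)-b_n(\bP,\bQ)\big|\le\frac{Cd\varepsilon^2}{n^2}\le C\Big(\frac1d+\frac{d\eta^2}{n^2}\Big).
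\end{equation}

The remaining two steps are classical and do not involve $d$. They are the net bound for a random matrix \citep{vershynin2012} and the consistency of HSIC for observed data \citep{gretton2005}. We prove both.

\medskip
\textbf{Step 3. Randomness of the edges.} Condition on $\bX$ and let $\bW\defn\bA_1-\mathcal D\bP$. For a unit vector $\bv$, the sum $\bv^\top\bW\bv=\sum_{i<j}2v_iv_jW_{ij}$ has independent centered terms. They lie in intervals whose squared lengths add up to $\sum_{i<j}4v_i^2v_j^2\le2$. Lemmas~\ref{lem:hoeffding} and~\ref{lem:net} and a union bound give
\[
\pr(\|\bW\|^2>4t)\le\min\{1,\ 2\cdot9^ne^{-t}\},\qquad t>0.
\]
Integrating over $t$ yields $\E\|\bW\|^2\le4\{1+\log(2\cdot9^n)\}$. Since $\|\bA_1-\bP\|\le\|\bW\|+1$, and likewise for $\bA_2$,
\begin{equation}\label{eq:noise}
\E(\eta^2)\le Cn.
\end{equation}

\medskip
\textbf{Step 4. Randomness of the latent positions.} Let $\bH\defn\mathbf I-\bJ/n$, an orthogonal projection. The entries of $\bP$ lie in $[0,1]$. Hence the entries of $\bH\bP\bH$ are bounded by $2$, and by \eqref{eq:ucenter} they differ from those of $\widetilde{\bP}$ by at most $C/n$ off the diagonal. The same is true for $\bQ$. It follows that $|b_n(\bP,\bQ)-V|\le C/n$, where
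\[
V\defn\frac{\langle\bH\bP\bH,\bH\bQ\bH\rangle}{n^2}=\frac{\langle\bP,\bH\bQ\bH\rangle}{n^2}=\frac1{n^4}\sum_{i,j,k,l=1}^nP_{ij}(Q_{ij}+Q_{kl}-2Q_{ik}).
\]
Each summand is bounded by $2$ in absolute value. By \eqref{eq:pop}, it has mean $\gCov(G_1,G_2)$ when $i,j,k,l$ are distinct. Expand $\E\{V-\gCov(G_1,G_2)\}^2$ as an average over eight indices. The terms with eight distinct indices vanish by independence. The others make up a fraction at most $\binom82/n$ of all terms, and each is at most $16$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:oracle}
\E\big|b_n(\bP,\bQ)-\gCov(G_1,G_2)\big|\le Cn^{-1/2}.
\end{equation}

Finally, take the maximum of \eqref{eq:det} over $d_0\le d\le d_1$ and apply \eqref{eq:noise} and \eqref{eq:oracle}. This bounds the left side of \eqref{eq:main} by $C(1/d_0+d_1/n+n^{-1/2})$. The last term is absorbed because $2n^{-1/2}\le1/d_0+d_0/n\le1/d_0+d_1/n$.
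\end{proof}

\begin{remark}
Definition \eqref{eq:trunc} follows Section~3.1 of \citet{wen2023}. Their Section~3.2 can also be read as using the $d$ largest eigenvalues of $\bA_1$ itself, which must be nonnegative for the embedding to be real. This amounts to truncating $(|\bA_1|+\bA_1)/2$ instead of $|\bA_1|$. That matrix is also positive semidefinite and within $3\eta$ of $\bP$, which is all that Step~1 needs. The results therefore hold under either reading.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $d_0$ and $d_1$ be the smallest and largest integers in the range considered. For large $n$ they exist and satisfy $1\le d_0\le d_1\le n$. Moreover, $d_0\to\infty$ and $d_1/n\le c/\log n\to0$. Apply \eqref{eq:main} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Steps~1 and~2 hold for any symmetric matrices in place of $\bA_1$ and $\bA_2$. Apply them to $\bA_1/\rho_n$ and $\bA_2/\rho_n$. The truncations become $\hK/\rho_n$ and $\hL/\rho_n$, and $\eta\le w_n/\rho_n+1$. Since $d/n^2\le1/d$, inequality \eqref{eq:det} gives \eqref{eq:sparse} with $R_n\defn|b_n(\bP,\bQ)-\gCov(G_1,G_2)|$, and \eqref{eq:oracle} bounds $\E(R_n)$.

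If $n\rho_n\ge c_0\log n$, apply Lemma~\ref{lem:sparse} to each graph conditionally on its latent positions. Then $w_n^2\le c_1^2n\rho_n$ with probability at least $1-2/n$. The last claim follows because $2n^{-1/2}\le1/d+d/(n\rho_n)$.
\end{proof}

\end{document}
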